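# U-statistics with n-dependent kernels: the logarithmic cost of passing from normality to inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a U-statistic of fixed order $m$ in $n\ge 2m$ i.i.d. observations, with an arbitrary kernel and no moment assumption. We prove that if $U$ is within Kolmogorov distance $\delta$ of a normal law, then its version studentized by the unbiased variance estimator is within $C_m\{(\log 1/\delta)^{-1/2}+n^{-1/2}\}$ of the standard normal law. This rate is optimal for every $m\ge2$ when $\delta$ is small and $n\ge49\log^2(1/\delta)$. It is attained by the square of a sample mean. No other standard error avoids a logarithmic loss: for $m\ge 2$ and small $\delta$, every estimator of the scale has worst-case relative error at least of order $(\log1/\delta)^{-7}$, however large $n$ is. Finally, no finite number of moments can certify the normality of a second-order U-statistic, or of a cubic polynomial in arbitrarily many Gaussian variables.

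## 1 Introduction

### 1.1 Problem and results overview

U-statistics whose kernels change with the sample size are basic estimators in non-regular semi-parametric problems. The standard example is the kernel estimator of $\int f^2$ in Giné and Nickl (2008). Several terms of the Hoeffding decomposition can contribute to the variance of such an estimator, so normality and inference are usually treated separately. Delatte (2025) treats both for bounded Sobolev densities on the line. He proves a central limit theorem by the method of de Jong (1987), and then proves consistency of a variance estimator by a second moment calculation. Cattaneo, Crump, and Jansson (2014) take the same two steps for average derivatives. Robins, Li, Tchetgen Tchetgen, and van der Vaart (2016) carry out the first step for a class of quadratic estimators.

We ask how much of the second step is already contained in the first. If an estimator is known to be normal up to an error $\delta$, how accurate is the resulting inference?

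For sums, normality and stability of the sum of squares are linked by the theorem of Raikov (1938); see Li, Liu, Shao, Shi, and Xu (2026) for recent work on self-normalized sums. For U-statistics, the quantitative results known to us need information on the kernel. The bounds of Leung, Shao, and Zhang (2023) and Jing, Liu, Wang, and Zhou (2026) involve moments of the kernel or its projections and are built around a dominant linear term. The expansions of Cattaneo, Farrell, Jansson, and Masini (2025) allow a large quadratic term in a specific model. Herry, Malicet, and Poly (2024) characterize the limits of polynomials in i.i.d. variables with a fixed law having all moments. None of these starts from the normal approximation error alone.

The first contribution of this paper is a finite-sample bound that does. For any kernel of fixed order and any law of the i.i.d. observations, the Wald interval has coverage error at most $C_m\{(\log1/\delta)^{-1/2}+n^{-1/2}\}$ (Theorem 2.1).

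The second contribution is that the logarithm is real as soon as $m\ge2$. We construct an infinitely divisible variable whose square is normal up to an exponentially small error. This gives a matching lower bound for one-sided Wald intervals when $\delta$ is small and $n\ge 49\log^2(1/\delta)$ (Theorem 3.2). For instance, a second-order U-statistic can be normal up to $1/n$ while a Wald interval under-covers by $c/\sqrt{\log n}$. The construction also shows that no standard error has worst-case accuracy polynomial in $\delta$ (Theorem 3.3). For $m=1$ such accuracy is attainable, up to the usual $n^{-1/2}$ term.

The third contribution concerns how normality is proved. The theorems of de Jong (1987) and Nualart and Peccati (2005) reduce normality of a single degenerate term to a fourth-moment condition. Basse-O'Connor, Kramer-Bang, and Svendsen (2025) extend the latter to two Wiener chaoses of different parity. We show that no finite number of moments suffices for general U-statistics of order two, or for Gaussian polynomials of degree three (Theorem 3.4).

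The closest precedent for our rate lies outside U-statistics. The order $(\log1/\delta)^{-1/2}$ also governs the stability of Cramér's theorem on independent summands, by Sapogov (1951) and Maloshevskii (1968). We do not use those results.

The rest of the Introduction fixes the setting and recalls the Hoeffding decomposition. Section 2 gives the upper bounds and Section 3 the lower bounds. Longer proofs are in the Supplementary Material.

### 1.2 Estimators and hypotheses

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a measurable space, and let $n\ge2m$. For a symmetric measurable real kernel $k$, put
$$U=\sum_{I\subset[n],\,|I|=m}k(X_I).$$
Normalizing constants are absorbed in $k$. Both $k$ and $P$ may depend on $n$.

The classical unbiased variance estimator (see Wang and Lindsay, 2014) is
$$\widehat V=U^2-\lambda_n\sum_{I\cap I'=\emptyset}k(X_I)k(X_{I'}),\qquad \lambda_n=\binom nm\Big/\binom{n-m}m=1+O(1/n),$$
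where the sum is over ordered pairs. The jackknife estimator is
$$\widehat V_J=\frac{n-1}n\sum_i\Big(\frac n{n-m}\sum_{I\not\ni i}k(X_I)-U\Big)^2 .$$
Both are defined without moments, and neither changes when a constant is added to $k$.

Write $U_{[T]}=\sum_{I\supset T}k(X_I)$ and $J_l=\sum_{|T|=l}U_{[T]}^2$. Inclusion–exclusion and expansion of the square give
$$\widehat V=(1-\lambda_n)U^2+\lambda_n\sum_{l=1}^m(-1)^{l+1}J_l,\qquad \widehat V_J=\frac{n(n-1)}{(n-m)^2}\Big(J_1-\frac{m^2}nU^2\Big).\tag{1.1}$$

Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $\|\cdot\|_r$ is the $L^r$ norm. Positive constants $c,C$ depend only on $m$ unless stated otherwise. Our only hypothesis is the following, with $0<\delta\le1/2$.

**Assumption N($\delta$).** *There are $\theta\in\mathbb R$ and $b>0$ such that*
$$\sup_x|\mathbb P(U-\theta\le bx)-\Phi(x)|\le\delta .$$

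*Remark 1.1.* The numbers $\theta$ and $b^2$ need not be the mean and variance of $U$. If $\theta$ is the parameter of interest, then $\delta$ includes the effect of the bias.

*Remark 1.2.* For the Giné–Nickl estimator, in the notation of Delatte (2025),
$$\widehat V=\frac4{n-3}\widetilde{\sigma_L^2}+\binom{n-2}2^{-1}\Big(h_n^{-1}\widetilde{\sigma_W^2}-U_n^2\Big).$$
This is his leave-one-out estimator, up to factors $1+O(1/n)$ and the term in $U_n^2$.

### 1.3 A preliminary Hoeffding decomposition

A *polynomial of degree at most $d$* is a sum of bounded functions, each depending on at most $d$ of a finite family of independent variables. It has an orthogonal Hoeffding decomposition $Y=\sum_{|T|\le d}Y_T$. We put $\pi_jY=\sum_{|T|=j}Y_T$.

Let $\mathbb E_i$ integrate out $X_i$, and let $D_iY=Y-\mathbb E_iY=\sum_{T\ni i}Y_T$. Let $X'$ be an independent copy of the sample, and let $\mathbb E'$ integrate it out. Write $Y^i$ for $Y$ with $X_i$ replaced by $X_i'$, and put
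$$\Delta_iY=Y-Y^i,\qquad \Gamma(Y)=\sum_i(\Delta_iY)^2 .$$

**Lemma 1.1.** *Let $Y$ be a polynomial of degree at most $d$.*

1. *For $B\subset[n]$ and $l\le d$, the sum $\sum_{|T\cap B|=l}Y_T$ is a linear combination of $d+1$ averages of conditional expectations of $Y$. The coefficients depend only on $d$ and $l$.*
2. *We have $\operatorname{Var}Y\le\sum_i\mathbb E(D_iY)^2=\frac12\mathbb E\Gamma(Y)\le d\operatorname{Var}Y$ and $\|\Gamma(Y)\|_2\le C_d\|Y\|_4^2$.*
3. *If $u_1,\dots,u_n$ are any square-integrable functions of the sample with $\mathbb E_iu_i=0$, then $\mathbb E(\sum_iu_i)^2\le\sum_{i,j}\mathbb E(D_ju_i)^2$.*

*Proof.* Let $B_t$ retain each element of $B$ independently with probability $t$. Averaging $\mathbb E[Y\mid X_{B^c\cup B_t}]$ over $B_t$ gives $\sum_Tt^{|T\cap B|}Y_T$. Lagrange interpolation at $d+1$ fixed values of $t$ proves 1.

The first claim in 2 follows from orthogonality. For the second, replace $X_i$ by $X_i'$ for $i\in B_t$ and average $Y$ over $B_t$. The result is a polynomial in $t$ of degree at most $d$, with $L^4$ norm at most $\|Y\|_4$ on $[0,1]$. Its linear coefficient is $-\sum_{i\in B}\Delta_iY$. Hence $\|\sum_i\varepsilon_i\Delta_iY\|_4\le C_d\|Y\|_4$ for every choice of signs. Now average over the signs and apply Jensen's inequality.

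The $D_i$ are commuting orthogonal projections and $u_i=D_iu_i$. Thus $\mathbb Eu_iu_j=\mathbb E[D_ju_i\,D_iu_j]$, which gives 3. □

## 2 Inference from normality alone

### 2.1 Moment bounds from one tail probability

We first replace the kernel by a bounded one that usually takes the same values on the sample. The proof is in Section B.

**Lemma 2.1.** *Let $p\ge2$, $t>0$ and $\epsilon\ge e^{-p}$. If $\mathbb P(|U|>t)\le\epsilon$, there is a bounded symmetric kernel $\bar k$, with U-statistic $\bar U$, such that*
$$\mathbb P\big(\bar k(X_I)\ne k(X_I)\text{ for some }I\big)\le C\epsilon,\qquad\|\bar U\|_q\le C(pq)^Ct\quad\text{for all }q\ge2 .$$

In the rest of this subsection $p$ is large, $M$ is a fixed real power of $p$, and all degrees are bounded in terms of $m$. We write $Y\preceq M$ if
$$\big\|(|Y|-CM)_+\big\|_r\le C_re^{-c_rp}\qquad\text{for all }r\ge1 .$$
By the Markov and Hölder inequalities, this is equivalent to two conditions: $\mathbb P(|Y|>CM)\le Ce^{-cp}$, and each $\|Y\|_r$ is bounded by a constant times a power of $p$. By convexity, the relation is preserved by conditional expectations, by mixtures and averages, and by bounded linear combinations. In particular it is preserved by the operation in Lemma 1.1(1).

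For a symmetric polynomial $F$ in $n$ i.i.d. variables, define
$$\gamma_r(F)=n\,\mathbb E_n(D_nF)^{2r}.$$
This is a symmetric polynomial in $X_1,\dots,X_{n-1}$.

**Lemma 2.2.** *If $n\ge p/2$ and $F\preceq M$, then*
$$\gamma_1(F)\preceq M^2/p,\qquad\gamma_2(F)\preceq M^4/p^3,\qquad\operatorname{Var}F\le CM^2/p .$$

The lemma is used twice. Normality gives $F\preceq\sqrt p$, and so $\gamma_1(F)\preceq1$. Since $\gamma_1(F)$ is itself a symmetric polynomial, its variance is then $O(1/p)$. The next lemma is the form in which we need the second step.

**Lemma 2.3.** *Let $n\ge p$. Let $Q_n$ be a polynomial that is symmetric in $X_1,\dots,X_{n-1}$, and let $Q_i$ be obtained from it by exchanging $X_i$ and $X_n$. If $n\mathbb E_nQ_n\preceq1$ and $n\mathbb EQ_n^2\le C/p$, then $\operatorname{Var}\sum_iQ_i\le C/p$.*

Both lemmas are proved in Section A.1.

### 2.2 Studentization with arbitrary kernels

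**Theorem 2.1.** *Suppose that Assumption N($\delta$) holds, and put $\varrho=(\log1/\delta)^{-1/2}+n^{-1/2}$. Then:*

1. $\mathbb E\min\{1,(\widehat V/b^2-1)^2\}\le C\varrho^2$.
2. $\sup_x|\mathbb P(U-\theta\le x\widehat V_+^{1/2})-\Phi(x)|\le C\varrho$.
3. *There is a non-random $\tau\in[1,\sqrt m]$ with* $\sup_x|\mathbb P(U-\theta\le x\widehat V_J^{1/2})-\Phi(\tau x)|\le C\varrho$.
4. *If $m=1$, the bound in 1 improves to $C(\delta^c+n^{-1})$.*

The proof is in Section A.2.

*Remark 2.1.* The constants do not depend on $k$ or $P$. Hence, for fixed order, asymptotic normality that holds uniformly over a model gives uniformly valid Wald intervals based on $\widehat V$. It also gives conservative two-sided jackknife intervals. For the integrated square of a density, this applies in any dimension and with any smoothing kernel and bandwidth for which a central limit theorem centered at $\int f^2$ is available.

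## 3 Limits of inference from normality alone

### 3.1 An almost normal squared mean

The lower bounds of Section 3.2 use the statistic
$$U=\Big(\sum_{i=1}^nX_i\Big)^2=\sum_{i<j}\Big(2X_iX_j+\frac{X_i^2+X_j^2}{n-1}\Big).\tag{3.1}$$
It is also a U-statistic of any order $m>2$: sum the kernel over the pairs in $I$ and divide by $\binom{n-2}{m-2}$. This changes neither $\widehat V$ nor $\widehat V_J$.

Any infinitely divisible law can serve as the law of $\sum_iX_i$, for every $n$. We therefore look for one that is very close to the law of
$$Y_p=-p\,\big|1+Z/\sqrt p\big|^{1/2}.$$

**Proposition 3.1.** *For all sufficiently large $p$ there is an infinitely divisible variable $S$, without Gaussian part and with Lévy density*
$$\ell(x)=\frac1x\int_{[1/20,\infty)}e^{-tx}\,\nu(dt),\qquad x>0,$$
*for a positive measure $\nu$, that has the following properties.*

1. $|\mathbb Ee^{i\xi S}-\mathbb Ee^{i\xi Y_p}|\le e^{-p/4}|\xi|^{1/2}$ *for all real $\xi$.*
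2. *The variable $(S^2-p^2)/p^{3/2}$ is within Kolmogorov distance $e^{-p/7}$ of $Z$.*
3. *The cumulants of $S$ satisfy $|\kappa_j|\le C_jp$ and*
$$\kappa_1=-p+O(1),\qquad\kappa_2=p/4+O(1),\qquad\kappa_3=3p/16+O(\sqrt p).$$

The proof is in Section C. It shows that a complex version of the Laplace transform of $Y_p$ has no zeros in the upper half-plane and has increasing argument on the positive axis. The derivative of that argument supplies $\nu$. Grosswald (1976) used a similar route for Student's law; see Bondesson (1992) for the general method.

### 3.2 Optimality of the logarithmic rate

**Theorem 3.2.** *Fix $m\ge2$ and $x_1<x_2$. There are $c,\delta_0>0$, depending only on these, with the following property. For every $\delta\le\delta_0$ and every $n\ge49\log^2(1/\delta)$, there is a law $P$ on $\mathbb R$ with all moments under which (3.1) satisfies N($\delta$),*
$$\mathbb E\min\{1,(\widehat V/b^2-1)^2\}\ge \frac c{\log(1/\delta)},$$
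*and, for some $x\in(x_1,x_2)$,*
$$\mathbb P(U-\theta\le x\widehat V_+^{1/2})\le\Phi(x)-\frac c{\sqrt{\log(1/\delta)}} .$$
*The same holds for $\widehat V_J$.*

Thus parts 1 and 2 of Theorem 2.1 are sharp up to constants in this range. The next result covers every standard error.

**Theorem 3.3.** *There are absolute constants $c,\delta_0>0$ with the following property. For every $\delta\le\delta_0$ and $n\ge4$ there are laws $P_0,P_1$ under which (3.1) satisfies N($\delta$), with scales $b_0,b_1$, such that every estimator $\hat b=\hat b(X_1,\dots,X_n)$ obeys*
$$\max_{j=0,1}P_j^n\Big(|\hat b/b_j-1|>c(\log1/\delta)^{-7}\Big)\ge\frac13 .$$

The proofs are in Sections A.3 and A.4. With Theorem 2.1, they show that for large $n$ the best worst-case accuracy of a standard error is at most a power of $\delta$ when $m=1$. For every $m\ge2$ it lies between two powers of $1/\log(1/\delta)$.

*Remark 3.1.* We have not determined the optimal exponent over all standard errors; it lies between $1/2$ and $7$. Theorem 3.2 concerns one-sided intervals. Both theorems are worst-case results, and neither asserts slow convergence for the Giné–Nickl estimator.

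### 3.3 Failure of finite moment criteria

For $m=1$, the polynomial rate in Theorem 2.1 comes from the fourth moment. The next result shows that no finite set of moments can play this role when $m=2$.

**Theorem 3.4.** *For every $K$ there is a non-normal law whose first $K$ moments are standard normal and which is both*

1. *the law of a cubic polynomial in finitely many independent standard normal variables, and*
2. *for every $n\ge2$, the law of a second-order U-statistic in $n$ i.i.d. observations.*

*Proof.* Take $N$ with $2N>K$. Let $E_1,\dots,E_N$ be independent standard exponential variables, independent of $Z$. For $z_1,\dots,z_N$ in the open upper half-plane put $\alpha_j=2\operatorname{Re}z_j$, $\beta_j=|z_j|^2$, and
$$F=Z+\sum_{j=1}^N(\epsilon\alpha_j-\epsilon^2\beta_jZ)(E_j-1).$$
Each $E_j$ is half the sum of two squared standard normals, so $F$ is a cubic Gaussian polynomial. Also, $F$ is a quadratic polynomial in the infinitely divisible vector $(Z,E_1,\dots,E_N)$. Writing that vector as a sum of $n$ i.i.d. vectors makes $F$ a second-order U-statistic.

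Let $\phi(x)=-\log(1-x)-x$ and $y=\epsilon\lambda$. Condition on $Z$, and use $\mathbb E[e^{\lambda Z}q(Z)]=e^{\lambda^2/2}\mathbb Eq(Z+\lambda)$ for polynomials $q$. As formal power series,
$$\mathbb Ee^{\lambda F}=e^{\lambda^2/2}\,\mathbb E\exp\sum_j\phi(\alpha_jy-\beta_jy^2-\epsilon\beta_jyZ).$$
So for $r\ge3$ the $r$-th cumulant of $F$ is $r!\,\epsilon^rc_r(\alpha,\beta,\epsilon)$, where $c_r$ is a polynomial. Since $1-\alpha_jy+\beta_jy^2=(1-z_jy)(1-\bar z_jy)$,
$$c_r(\alpha,\beta,0)=\frac1r\sum_j(z_j^r+\bar z_j^r).$$

Choose the $z_j,\bar z_j$ to be the roots of $z^{2N}=-1$. These power sums then vanish for $1\le r<2N$. The first $2N$ power sums have a non-singular Vandermonde Jacobian at this point. By the implicit function theorem, for small $\epsilon>0$ there are nearby $z_j$ with $c_3=\dots=c_K=0$. After scaling, $F$ has the required moments.

It is not normal. Given the $E_j$, it is normal with mean linear and variance quadratic in them, and $\beta_j\ne0$. Hence $\mathbb Ee^F=\infty$. □

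# Supplementary Material

Section A proves the moment bounds and the remaining theorems. Section B proves the truncation lemma. Section C constructs the variable in Proposition 3.1.

## A Proofs

### A.1 Proof of the moment bounds

We start with a bound for sums, based on the iteration argument of Hoffmann-Jørgensen (1974).

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_N$ be bounded, symmetric and i.i.d., with sum $\Sigma$. Let $1\le q\le N$ and $t>0$, and suppose that $\mathbb P(|\Sigma|>t)\le e^{-q}/4$. Then for $r=1,2$,*
$$N\mathbb E\zeta_1^{2r}\le Ct^{2r}q^{1-2r}+4\mathbb E[\Sigma^{2r};|\Sigma|>t].$$

*Proof.* For $s\ge t$, Lévy's inequality gives $\mathbb P(\max_i|\zeta_i|>s)\le2\mathbb P(|\Sigma|>s)\le1/2$. By independence, $N\mathbb P(|\zeta_1|>s)\le4\mathbb P(|\Sigma|>s)$. This bounds the contribution of $\{|\zeta_1|>t\}$.

Let $\zeta_i'=\zeta_i1\{|\zeta_i|\le t\}$, with sum $\Sigma'$ and largest absolute partial sum $\Sigma^*$. By symmetry, $\Sigma'$ is the average of two variables distributed as $\Sigma$. Lévy's inequality therefore gives $\mathbb P(\Sigma^*>t)\le e^{-q}$. The steps are bounded by $t$, so the strong Markov property gives $\mathbb P(\Sigma^*>2jt)\le e^{-jq}$. With $\lambda=q/(4t)$,
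$$(\mathbb E\cosh\lambda\zeta_1')^N=\mathbb Ee^{\lambda\Sigma'}\le\sum_{j\ge0}e^{(j+1)q/2-jq}\le e^{2q}.$$
Since $q\le N$, we get $N(\mathbb E\cosh\lambda\zeta_1'-1)\le Cq$. Hence $N\mathbb E(\zeta_1')^{2r}\le Cq\lambda^{-2r}$. □

*Proof of Lemma 2.2.* By symmetry, $F_T=h_j(X_T)$ when $|T|=j$. For $A\subset[n-1]$ put
$$g_{j,A}(x)=\sum_{T\subset A,\,|T|=j-1}h_j(x,X_T).$$
Then $D_nF=\sum_jg_{j,[n-1]}(X_n)$. Each $g_{j,[n-1]}$ is a bounded multiple of the average of $g_{j,A}$ over the sets $A$ of size $\lfloor n/2\rfloor$. By Jensen's inequality, it suffices to prove
$$n\int g^{2r}dP\preceq M^{2r}p^{1-2r},\qquad r=1,2,$$
for one such $g=g_{j,A}$.

Let $B=[n]\setminus A$. The sum $\sum_{i\in B}g(X_i)$ consists of the terms $F_T$ with $|T\cap B|=1$ and $|T\cap A|=j-1$. Two applications of Lemma 1.1(1) give
$$\Sigma=\sum_{i\in B}\{g(X_i)-g(X_i')\}\preceq M .$$
Given $X_A$, the summands are symmetric and i.i.d. Their $2r$-th moment is at least $\int g^{2r}dP$, because $\int g\,dP=0$.

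Choose $t=CM$ and $c_0\le1/4$ with $\mathbb P(|\Sigma|>t)\le Ce^{-c_0p}$, and put $q=c_0p/2$. By Markov's inequality, the event
$$\mathcal B=\{\mathbb P(|\Sigma|>t\mid X_A)>e^{-q}/4\}$$
has probability at most $Ce^{-q}$. Off $\mathcal B$, apply Lemma A.1 conditionally. On $\mathcal B$, use $N\mathbb E\zeta_1^{2r}\le\mathbb E\Sigma^{2r}$, which holds for symmetric summands. Together these give
$$n\int g^{2r}dP\le CM^{2r}p^{1-2r}+C\,\mathbb E\big[\Sigma^{2r}(1\{|\Sigma|>t\}+1_{\mathcal B})\mid X_A\big].$$
By Hölder's inequality, every $L^s$ norm of the last term is exponentially small in $p$. This proves the first two claims. The third follows from $\operatorname{Var}F\le\mathbb E\gamma_1(F)$. □

*Proof of Lemma 2.3.* The variable $n\mathbb E_nQ_n$ is a symmetric polynomial in $n-1$ observations. By Lemma 2.2 its variance is at most $C/p$. The same is then true of $\sum_i\mathbb E_iQ_i$, which is an average of copies of it. For the remainder, Lemma 1.1(3) and (2) give $\mathbb E(\sum_iD_iQ_i)^2\le Cn\mathbb EQ_n^2\le C/p$. □

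### A.2 Proof of the upper bounds

*Proof of Theorem 2.1.* Put $p=\min\{\log(1/\delta),n\}$. We may assume that $p$ is large, that $\theta=0$ and that $b=1$.

*Step 1: truncation.* We have $\mathbb P(|U|>2\sqrt p)\le3e^{-p}$. Lemma 2.1 gives a statistic $\bar U\preceq\sqrt p$ whose kernel agrees with $k$ on the sample except with probability $Ce^{-p}$. The law of $\bar U$ is within $Ce^{-p}$ of $\Phi$. So its first four moments are standard normal up to $O(e^{-cp})$.

Write $\bar U=s(H+\mu)$, where $\mathbb EH=0$ and $\mathbb EH^2=1$. Then
$$|s-1|+|\mu|+|\mathbb EH^4-3|\le Ce^{-cp},\qquad H\preceq\sqrt p .$$
From now on $k$, $J_l$, $\widehat V$ and $\widehat V_J$ refer to the U-statistic $H$.

*Step 2: the variance estimators.* For $w\in[0,2]^n$ let $H(w)=\sum_Ik(X_I)\prod_{i\in I}w_i$. For a set $A$ with $|A|\ge m$,
$$H(1_A)=\sum_{j=1}^m\binom{|A|-j}{m-j}\binom{n-j}{m-j}^{-1}\mathbb E[\pi_jH\mid X_A],$$
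and $H(1_A)=0$ otherwise. So $H(1_A)\preceq\sqrt p$, uniformly in $A$. Moreover, $H(w)$ is $2^m$ times the average of $H(1_A)$ when each $i$ is included independently with probability $w_i/2$. Hence $H(w)\preceq\sqrt p$, uniformly in $w$.

Attach an independent random sign $\varepsilon_i$ to each observation, and fix $1\le l\le m$. The statistic
$$\Lambda=\sum_{|T|=l}H_{[T]}\prod_{i\in T}\varepsilon_i$$
is the coefficient of $t^l$ in $H(1+t\varepsilon)$. Interpolation on $[0,1]$ gives $\Lambda\preceq\sqrt p$. It is a symmetric polynomial in the pairs $(X_i,\varepsilon_i)$, which we treat as the observations for the moment.

Let $\partial_i$ subtract the expectation over $\varepsilon_i$ alone. Then $\partial_i\Lambda=\partial_iD_i\Lambda$, and so $n\mathbb E_n(\partial_n\Lambda)^{2r}\le4^r\gamma_r(\Lambda)$. By Lemma 2.2, the variables $Q_i=(\partial_i\Lambda)^2$ satisfy the conditions of Lemma 2.3. Since $\mathbb E[\sum_iQ_i\mid X]=lJ_l$, we obtain
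$$\operatorname{Var}J_l\le C/p .$$
Now $\mathbb E\widehat V=1$, so (1.1) gives $\|\widehat V-1\|_2\le Cp^{-1/2}$. This proves part 1.

If $m=1$, then $\operatorname{Var}J_1\le n\mathbb Ek^4=\mathbb EH^4-3+3/n$. This proves part 4.

For the jackknife, counting the sets that contain a given index gives the orthogonal decomposition
$$H_{[\{i\}]}=D_iH+\sum_{j=1}^m\frac{m-j}{n-j}\,\mathbb E_i\pi_jH .$$
Thus $\mathbb EJ_1=\tau^2+O(1/n)$, where $\tau^2=\sum_jj\,\mathbb E(\pi_jH)^2\in[1,m]$. By (1.1), $\|\widehat V_J/\tau^2-1\|_2\le Cp^{-1/2}$.

*Step 3: studentization as a perturbation.* Let $V$ be $\widehat V$ or $\widehat V_J/\tau^2$. Put
$$\rho(v)=\max(v,1/2)^{-1/2},\qquad W=(H+\mu)\rho(V),\qquad R=W-H .$$
Since $\mathbb P(V<1/2)\le C/p$, it suffices to show that $W$ is within $Cp^{-1/2}$ of $Z$.

Let $G=\sum_j\pi_jH/j$. Then $\sum_iD_iG=H$, $G\preceq\sqrt p$ and $\|G\|_4\le C$. The function $\rho$ is bounded and Lipschitz, so $\mathbb E|R|\le Cp^{-1/2}$ and
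$$|\Delta_iR|\le C(1+|H|)|\Delta_iV|+C|\Delta_iH||V^i-1| .$$
After multiplying by $|\Delta_iG|$ and taking expectations, we may replace $V^i$ by $V$, by exchanging $X_i$ and $X_i'$. Cauchy–Schwarz and Lemma 1.1(2) give
$$\sum_i\mathbb E|\Delta_iG\,\Delta_iR|\le C\big\|(1+|H|)\Gamma(G)^{1/2}\big\|_2\big\|\Gamma(V)^{1/2}\big\|_2+C\big\|\Gamma(G)^{1/2}\Gamma(H)^{1/2}\big\|_2\|V-1\|_2\le Cp^{-1/2}.$$

*Step 4: Stein's method.* We use the monotonicity device of Shao and Zhang (2019). Let $f$ be the bounded solution of $f'(w)-wf(w)=1\{w\le x\}-\Phi(x)$. The functions $f$, $f'$ and $wf(w)$ are bounded by 1, and $wf(w)$ is increasing (Chen, Goldstein, and Shao, 2011, Lemma 2.3). So $\chi(w)=wf(w)-1\{w\le x\}$ is increasing, $|\chi|\le2$, and
$$|\Delta_if(W)-f'(W)\Delta_iW|\le\Delta_iW\,\Delta_i\chi(W).$$
Exchanging $X_i$ and $X_i'$ gives
$$\mathbb EHf(W)=\tfrac12\sum_i\mathbb E[\Delta_iG\,\Delta_if(W)],\qquad \tfrac12\mathbb E\big[|\Delta_iG|\,\Delta_iW\,\Delta_i\chi(W)\big]=\mathbb E\big[\chi(W)|\Delta_iG|\,\Delta_iW\big].$$
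Insert these in $\mathbb E[f'(W)-Wf(W)]$, and use Step 3 to replace $\Delta_iW$ by $\Delta_iH$. We get
$$|\mathbb P(W\le x)-\Phi(x)|\le\mathbb E\Big|1-\sum_iQ_i\Big|+2\,\mathbb E\Big|\sum_iu_i\Big|+Cp^{-1/2},$$
where now $Q_i=\frac12\mathbb E'[\Delta_iG\,\Delta_iH]$ and $u_i=\mathbb E'[\,|\Delta_iG|\,\Delta_iH]$.

Write $\alpha=\Delta_nG$ and $\beta=\Delta_nH$. Lemma 2.2 gives
$$|n\mathbb E_nQ_n|\le\gamma_1(G)+\gamma_1(H)\preceq1,\qquad n\mathbb E(\alpha^4+\beta^4)\le C/p .$$
Also $\mathbb E\sum_iQ_i=\mathbb EH^2=1$. So the first term is at most $Cp^{-1/2}$, by Lemma 2.3.

For the second term, $\mathbb E_iu_i=0$ by antisymmetry. Regard $\alpha$ and $\beta$ as polynomials in $(X,X_n')$. For $j<n$,
$$|\Delta_j(|\alpha|\beta)|\le|\alpha||\Delta_j\beta|+|\beta^j||\Delta_j\alpha| .$$
By Jensen's inequality, exchangeability and Lemma 1.1(2),
$$\sum_j\mathbb E(D_ju_n)^2\le\mathbb E\alpha^2\beta^2+2\mathbb E[\alpha^2\Gamma(\beta)+\beta^2\Gamma(\alpha)]\le C\|\alpha\|_4^2\|\beta\|_4^2\le\frac C{np}.$$
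Lemma 1.1(3) now gives $\mathbb E(\sum_iu_i)^2\le C/p$. This proves parts 2 and 3. □

### A.3 Proof of the lower bound for Wald intervals

*Proof of Theorem 3.2.* Put $p=7\log(1/\delta)$, so that $n\ge p^2$. Let the $X_i$ be i.i.d. with sum $S$ as in Proposition 3.1. Then N($\delta$) holds with $\theta=p^2$ and $b=p^{3/2}$. Below, $O(\cdot)$ applied to a random variable holds in every $L^q$, uniformly in $n\ge p^2$.

The cumulants of $X_1$ are $\kappa_j/n$, so $n\mathbb EX_1^j=\kappa_j+O(1)$. Let $Q=\sum_iX_i^2$, and put
$$A=-2(S+p)/\sqrt p,\qquad B=(4Q-p)/\sqrt p .$$
Rosenthal's inequality gives $A,B=O(1)$ and $\sum_iX_i^4=O(p)$. As $p\to\infty$, the means of $A$ and $B$ tend to zero, $\operatorname{Var}A\to1$, and
$$\operatorname{Cov}(A,B)=-8(\kappa_3+O(1))/p\to-3/2 .$$
The fourth moments of the centered summands of $A$ and $B$ add up to $O(1/p)$. So every limit law of $(A,B)$ is Gaussian, and under it
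$$\mathbb E[A+B\mid A]=-A/2 .\tag{A.1}$$

For the kernel in (3.1), $U_{[\{i\}]}=2SX_i-X_i^2+(Q-X_i^2)/(n-1)$. It follows that
$$J_1=4S^2Q+O(p^2),\qquad J_2=O(p^2),\qquad U^2/n=O(p^2).$$
Let $V$ be $\widehat V/b^2$ or $\widehat V_J/b^2$, and let $F=(U-\theta)/b$. By (1.1),
$$F=A+O(p^{-1/2}),\qquad V=1+\frac{A+B}{\sqrt p}+O(1/p).$$
By (A.1), the limiting variance of $A+B$ is at least $1/4$. This gives the first bound.

Let $\psi'$ be a smooth probability density supported in $(x_1,x_2)$, and let $T=F\rho(V)$ with $\rho$ as in Section A.2. Taylor expansion, uniform integrability and (A.1) give
$$\mathbb E\psi(T)-\mathbb E\psi(F)=-\frac{\mathbb E[\psi'(F)F(A+B)]}{2\sqrt p}+O(1/p)=\frac{\mathbb E[Z^2\psi'(Z)]+o(1)}{4\sqrt p}.$$
Also $|\mathbb E\psi(F)-\mathbb E\psi(Z)|\le\delta$, and
$$\mathbb E\psi(T)-\mathbb E\psi(Z)=\int\psi'(x)\{\Phi(x)-\mathbb P(T\le x)\}\,dx .$$
Hence $\mathbb P(T\le x)\le\Phi(x)-cp^{-1/2}$ for some $x\in(x_1,x_2)$. Finally, $T$ is the studentized statistic except with probability $O(1/p)$. □

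### A.4 Proof of the lower bound for arbitrary standard errors

*Proof of Theorem 3.3.* Take $S$, $\ell$ and $\nu$ from Proposition 3.1. Put $\eta=p^{-7}$ and $\sigma=1+\eta$. We imitate the law of $\sigma S$ by an undetectable change in the jump intensity.

*Step 1: a lower bound on $\ell$.* We have $\kappa_j=(j-1)!\int t^{-j}d\nu$ for $j\ge2$. For large $p$,
$$\int t^{-3}d\nu\ge p/12,\qquad\int_{t>12}t^{-3}d\nu\le\kappa_2/12\le p/24 .$$
Thus $\nu([1/20,12])\ge cp$, and $\ell\ge cp$ on $(0,1]$.

*Step 2: the perturbation.* The Lévy density of $\sigma S$ is $\ell_\sigma(x)=x^{-1}\int e^{-tx/\sigma}d\nu\ge\ell(x)$. Moreover $\int x^2(\ell_\sigma-\ell)=(\sigma^2-1)\kappa_2\le C\eta p$. For $f\in C^2[0,1]$ with $f(0)=0$, define
$$\mathcal Df=\Big(\eta\kappa_1-\int_1^\infty x(\ell_\sigma-\ell)\,dx\Big)f'(0)+\int_0^1\big(f(x)-xf'(0)\big)(\ell_\sigma-\ell)\,dx .$$
Then $|\mathcal Df|\le C\eta p\|f\|_{C^2}$.

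Let $K=\lceil p\rceil$. For polynomials of degree at most $K$, the Markov and Nikolskii inequalities give $\|f\|_{C^2}\le CK^6\int_0^1|f|$. By the Hahn–Banach theorem there is a function $h$ on $(0,1]$, with $|h|\le C\eta pK^6\le C$, such that $\mathcal Df=\int_0^1fh$ for all these polynomials that vanish at zero.

Set $h=\ell_\sigma-\ell$ on $(1,\infty)$. Then $h$ is integrable and $\ell+h\ge\ell/2$. By Step 1 and Cauchy–Schwarz,
$$\int\frac{h^2}\ell\le\frac Cp+\int_1^\infty\!\!\int e^{-tx}(e^{\eta tx}-1)^2\,\nu(dt)\frac{dx}x\le\frac Cp+C\eta^2\kappa_2\le\frac Cp .$$

*Step 3: the two experiments.* Construct the Lévy process on $[0,1]$ with terminal law that of $S$ as the usual compensated functional of a Poisson measure with intensity $ds\,\ell(x)dx$. Let $P_0$ be the law of its increments over intervals of length $1/n$. Define $P_1$ by the same functional, with the intensity changed to $ds\,(\ell+h)(x)dx$. The chi-square divergence between the two Poisson measures is $\exp(\int h^2/\ell)-1$. So for large $p$ the total variation distance between $P_0^n$ and $P_1^n$ is at most $1/3$, for every $n$.

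*Step 4: normality under $P_1$.* Let $S_1$ be the sample sum under $P_1$, and let $f_\xi(x)=e^{i\xi x}-1$. The characteristic exponents of $S_1$ and $\sigma S$ differ by $\int_0^1f_\xi h-\mathcal Df_\xi$. For $|\xi|\le1$, subtract the Taylor polynomial of degree $K$ from $f_\xi$. This bounds the difference by $C|\xi|/(K-1)!$.

For $|\xi|\ge1$, both characteristic functions have modulus at most
$$\exp\Big(-cp\int_0^1(1-\cos\xi x)\,dx\Big)\le e^{-c'p}.$$
With Proposition 3.1(1), the characteristic functions of $S_1/\sigma$ and $Y_p$ therefore differ by at most $Ce^{-cp}|\xi|^{1/2}$. By (C.4) below, $S_1^2$ is within $Ce^{-cp}$ of $N(\sigma^2p^2,\sigma^4p^3)$.

Take $p=C\log(1/\delta)$ with $C$ large. Both laws satisfy N($\delta$), and $b_1/b_0=(1+\eta)^2$. The events $\{|\hat b/b_j-1|\le\eta/2\}$, $j=0,1$, are disjoint. By Step 3, the two error probabilities sum to at least $2/3$. □

## B A truncation argument

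We use hypercontractivity on the middle slice. If $A$ is a uniform $n$-subset of $[2n]$ and $Q$ is a polynomial of degree at most $m$ in the indicators $1\{i\in A\}$, then $\|Q\|_4\le C_m\|Q\|_2$. This follows from the logarithmic Sobolev inequality of Lee and Yau (1998); see Filmus, Kindler, Mossel, and Wimmer (2016). The iterated truncation in Step 2 follows an idea of Latała and Zinn (2000).

*Proof of Lemma 2.1.* We use induction on $m$. For $m=0$ the statistic is a constant. Keep it if $|U|\le t$. Otherwise $\epsilon\ge1$, and we replace it by zero.

*Step 1: the sum of squares.* Let $R=\sum_{I\subset[n]}k(X_I)^2$. Take $2n$ observations, and let $\mathbb E^*$ average over $A$ with the observations fixed. The variable $U(A)=\sum_{I\subset A}k(X_I)$ has the law of $U$.

If $|I\cap I'|=j$, Vandermonde's identity gives
$$\mathbb P^*(I\cup I'\subset A)=\sum_l\binom jl\alpha_l,\qquad\alpha_l=\binom{2n-2m}{n-l}\Big/\binom{2n}n .$$
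Therefore
$$\mathbb E^*U(A)^2=\sum_{l=0}^m\alpha_l\sum_{|T|=l}\Big(\sum_{T\subset I\subset[2n]}k(X_I)\Big)^2\ge\alpha_mR\ge cR .$$
By hypercontractivity and the Paley–Zygmund inequality, $U(A)^2\ge cR/2$ with conditional probability at least $c'$. Hence $\mathbb P(R>Ct^2)\le C\epsilon$.

*Step 2: removing bad tuples.* Fix $u>0$ and put $w_{m+1}=k^2$. For $j=m,\dots,0$, call a $j$-tuple $x$ *bad* if
$$n^{m-j}\int w_{j+1}(x,y)\,P^{m-j}(dy)>u .$$
Let $w_j$ vanish on the $m$-tuples that contain a bad $j$-tuple, and let it equal $w_{j+1}$ elsewhere. Then, for every $l\ge j$ and every $l$-tuple $x$,
$$n^{m-l}\int w_j(x,y)\,P^{m-l}(dy)\le u .\tag{B.1}$$

Suppose that the first half of the sample contains a bad $j$-tuple $x$, and condition on that half. If $j=m$, then $R>u$. Otherwise let $R_x$ be the sum of $w_{j+1}(x,X_T)$ over the $(m-j)$-subsets $T$ of the second half. Then $R_x\le R$, and its mean $\mu$ is finite and at least $cu$. In its second moment, disjoint pairs of subsets contribute at most $\mu^2$. Intersecting pairs contribute at most $2^mu\mu$, by (B.1). By Paley–Zygmund, $R_x\ge\mu/2$ with probability at least $c'$.

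A random half of the sample contains a given $j$-set with probability at least $c$. By exchangeability, the whole sample therefore contains a bad tuple with probability at most $C\mathbb P(R>cu)$. This is at most $C\epsilon$ if $u=Ct^2$ with $C$ large.

Put $\tilde k=k1\{w_0>0\}$, with U-statistic $\tilde U$ and sum of squares $\tilde R$. This kernel is bounded, and it agrees with $k$ on the sample except with probability $C\epsilon$. For an integer $q$, expand $\mathbb E\tilde R^q$ and sum out one factor at a time using (B.1). Each new index set meets the previous ones in at most $(qm+1)^m$ ways. So $\|\tilde R\|_q\le Cq^mt^2$.

*Step 3: reducing the order.* We have
$$\pi_m\tilde U=\mathbb E'\sum_Ia_I,\qquad a_I=\Big(\prod_{i\in I}\Delta_i\Big)\tilde k(X_I).$$
Exchanging $X_i$ and $X_i'$ changes the sign of every $a_I$ with $i\in I$. Thus $\sum_Ia_I$ has the law of $\sum_Ia_I\prod_{i\in I}\varepsilon_i$, with independent random signs. Bonami's inequality bounds its $L^q$ norm by $q^{m/2}\|\sum_Ia_I^2\|_{q/2}^{1/2}$. Moreover, $\sum_Ia_I^2$ is at most $4^m$ times the average of $\tilde R$ over all choices between $X_i$ and $X_i'$. Hence
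$$\|\pi_m\tilde U\|_q\le Cq^mt,\qquad\mathbb P(|\pi_m\tilde U|>Cp^mt)\le e^{-p}.$$

The remainder $U'=\tilde U-\pi_m\tilde U$ is a U-statistic of order $m-1$. Its order-$m$ kernel is a multiple of the sum of its order-$(m-1)$ kernel over sub-tuples. Also $\mathbb P(|U'|>Cp^mt)\le C\epsilon$. Apply the induction hypothesis to $U'$, form the same sum over sub-tuples, and add back the kernel of $\pi_m\tilde U$. The resulting kernel has both required properties. □

## C A zero-free Laplace transform

Let $\sqrt z$ be the continuous square root from the closed lower half-plane to the closed fourth quadrant. Thus $\sqrt{-x}=-i\sqrt x$ for $x>0$. For real $a$ put $s=a+Z$, and define the entire function
$$L_a(\lambda)=\mathbb Ee^{-\lambda\sqrt s}.$$
Treating $s>0$ and $s<0$ separately shows that
$$L_a(it)=\overline{L_{-a}(t)},\qquad t\ge0 .\tag{C.1}$$

**Lemma C.1.** *For $a\in\mathbb R$ and $t\ge0$,*
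$$\operatorname{Im}\big(L_a'(t)\overline{L_a(t)}\big)=\int_0^\infty\sqrt v\,e^{-t^2/(4v)}\varphi(a+v)\,dv>0 .$$

*Proof.* Let $y(t)=\mathbb E[e^{-t\sqrt s}/\sqrt s]$, so that $y'=-L_a$. Gaussian integration by parts gives $y'''=ay'+ty/2$. Put $w=\operatorname{Im}(y'\bar y)$ and $W=\operatorname{Im}(y''\overline{y'})$. The left side of the claim is $W$, and
$$w''=aw+W,\qquad W'=-tw/2 .$$
Define
$$\tilde w(t)=\int_0^\infty v^{-1/2}e^{-t^2/(4v)}\varphi(a+v)\,dv,\qquad\tilde W(t)=\int_0^\infty v^{1/2}e^{-t^2/(4v)}\varphi(a+v)\,dv .$$
These solve the same system for $t>0$. For the first equation, use the heat equation for $v^{-1/2}e^{-t^2/(4v)}$ and integrate by parts in $v$. Direct evaluation gives $w(0)=\tilde w(0)$, $W(0)=\tilde W(0)$ and $\tilde w'(0+)=-\sqrt\pi\,\varphi(a)$.

It remains to compute $w'(0)$. Let $f(a)=\mathbb E\sqrt s$. Then $2f'=\mathbb E[1/\sqrt s]$ and $f=2af'+2f''$. So $w'(0)=2\operatorname{Im}(f\overline{f'})$ is a constant multiple of $e^{-a^2/2}$. At $a=0$ it equals
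$$-2\int_0^\infty v^{1/2}\varphi(v)\,dv\int_0^\infty v^{-1/2}\varphi(v)\,dv=-\frac{\Gamma(3/4)\Gamma(1/4)}{2\pi}=-\frac1{\sqrt2},$$
where $\Gamma$ is Euler's function. Hence $w'(0)=-\sqrt\pi\,\varphi(a)$, and the two solutions coincide. □

**Lemma C.2.** *For all sufficiently large $a$, the function $L_a$ has no zero in the closed upper half-plane. For each such $a$, $L_a'/L_a=O(1+|\lambda|^{1/3})$ there.*

*Proof. Step 1: a saddle-point formula.* Suppose that $\lambda=2u_0(a-u_0^2)$ with $u_0\neq0$ in the closed fourth quadrant. Put $z_0=u_0^2$ and $\Psi(z)=-(z-a)^2/2-\lambda\sqrt z$. Shift the line of integration to $z_0+\mathbb R$. With $u=\sqrt{z_0+v}$, direct expansion gives
$$L_a(\lambda)=\frac{e^{\Psi(z_0)}}{\sqrt{2\pi}}\int_{\mathbb R}e^{-v^2(1/2+\beta\omega^2)}\,dv,\qquad\beta=1-\frac a{z_0},\qquad\omega=\frac{u_0}{u+u_0}.$$
Since $\operatorname{Re}(u/u_0)\ge0$, we have $|\omega-\frac12|\le\frac12$. This implies $\operatorname{Re}\omega^2\ge-\frac18$ and $|\operatorname{Im}\omega^2|\le\frac23$. Suppose that
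$$0\le\operatorname{Re}\beta\le\tfrac54,\qquad|\operatorname{Im}\beta|\le\tfrac49 .\tag{C.2}$$
Then $\operatorname{Re}(\frac12+\beta\omega^2)\ge\frac12-\frac5{32}-\frac8{27}>0$.

For fixed $v$, $\omega\to1/2$ as $|z_0|\to\infty$. The formula for $L_a'$ has the extra factor $-u$ in the integrand. Dominated convergence therefore gives, uniformly under (C.2) as $|z_0|\to\infty$,
$$L_a(\lambda)=e^{\Psi(z_0)}(1+\beta/2)^{-1/2}(1+o(1)),\qquad L_a'(\lambda)/L_a(\lambda)=-u_0(1+o(1)).\tag{C.3}$$

*Step 2: the second quadrant.* Let $a>0$ and $u_0=x-iy$. Then
$$\lambda/2=-x(x^2-3y^2-a)+iy(3x^2-y^2-a).$$
Consider the region $\{x>0,\ y\ge0,\ x^2-3y^2\ge a\}$. The map $u_0\mapsto\lambda$ is proper. It sends the interior of this region into the open second quadrant, and its boundary to the two axes. So it maps the region onto the closed second quadrant.

In this region $|z_0|\ge a$ and $0\le\operatorname{Re}\beta\le1$. With $r=y/x$, we also have $|\operatorname{Im}\beta|\le2r(1-3r^2)\le4/9$. For large $a$, (C.3) excludes zeros in the closed second quadrant and gives the growth bound there.

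*Step 3: the first quadrant.* Let $a$ range over a compact interval $[0,a_1]$. For large $\lambda$ in the closed first quadrant there is a solution $u_0\sim(-\lambda/2)^{1/3}$ whose argument lies within $o(1)$ of $[-\pi/3,-\pi/6]$. For this solution $\beta\to1$. So (C.3) excludes large zeros, uniformly in $a\in[0,a_1]$, and gives the growth bound.

By Lemma C.1 and (C.1), there are no zeros on the two boundary rays. The argument principle shows that the number of zeros in the quadrant does not depend on $a\ge0$.

Take $a=0$. Let $\gamma$ be a gamma variable of shape $1/2$ and unit scale. For $\mu>0$ and $\operatorname{Re}\zeta\ge0$, the principal root satisfies $e^{-\mu\zeta^{1/2}}=\mathbb Ee^{-\mu^2\zeta/(4\gamma)}$. Applying this to $\zeta=iZ$ gives
$$L_0(\mu e^{i\pi/4})=\mathbb E\exp(-\mu^4\gamma^{-2}/32).$$
A power $\gamma^q$ of a gamma variable with $|q|\ge1$ is a generalized gamma convolution. Its Laplace transform therefore extends analytically, without zeros, to $\mathbb C\setminus(-\infty,0]$ (Bondesson, 1992, Chapters 3 and 5). By analytic continuation, $L_0$ has no zero in the open first quadrant. □

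*Proof of Proposition 3.1.* Let $a=\sqrt p$ be large, and put $g=L_a'/L_a$. By Lemma C.2, the Schwarz formula applies. For $\operatorname{Im}\lambda>0$,
$$g(\lambda)=d_0+\frac1\pi\int_{\mathbb R}\Big(\frac1{t-\lambda}-\frac t{1+t^2}\Big)\operatorname{Im}g(t)\,dt,\qquad d_0\in\mathbb R .$$
By Lemma C.1, $\operatorname{Im}g>0$ on $[0,\infty)$. We show that the part of the integral below $t_0=a^{3/2}/20$ is negligible.

For real $t$, write $L_a=R+N$, where $R(t)=\mathbb E[e^{-t\sqrt s};s>0]$. Then $|N|$ and $|N'|$ are at most $e^{-a^2/2}$. The function $R$ is positive and decreasing, with
$$R(t_0)\ge\tfrac13e^{-a^2/20},\qquad R(t)\ge\tfrac12e^{|t|\sqrt a}\quad(t\le0).$$
For $t\le t_0$ it follows that
$$|\operatorname{Im}g|\le|g-R'/R|\le2e^{-a^2/2}\big(1/R+|R'|/R^2\big).$$
The bracket is at most $Ce^{C\sqrt a}$ on $[-1,1]$. Its integral over $(-\infty,t_0]$ is at most $Ct_0e^{a^2/20}$. Therefore
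$$\int_{-\infty}^{t_0}|t|^{-1/2}|\operatorname{Im}g(t)|\,dt\le e^{-a^2/3}.$$

Integrate the Schwarz formula from $0$ to $i\xi$, and use $|\log(1-iy)|\le C|y|^{1/2}$. For some real $d$ and all $\xi\ge0$,
$$\log L_a(i\xi)=id\xi+\int_{t_0}^\infty\Big(-\log\Big(1-\frac{i\xi}t\Big)-\frac{i\xi}t\Big)\frac{\operatorname{Im}g(t)}\pi\,dt+O(e^{-a^2/3}\xi^{1/2}).$$
The first two terms form the characteristic exponent of an infinitely divisible variable $X$. Indeed $\int_{t_0}^\infty t^{-2}\operatorname{Im}g(t)\,dt<\infty$, and
$$-\log(1-i\xi/t)-i\xi/t=\int_0^\infty(e^{i\xi x}-1-i\xi x)\,x^{-1}e^{-tx}\,dx .$$
Set $S=a^{3/2}X$. Its Lévy density has the stated form.

For $\xi\geq 0$ we have $|L_a(i\xi)|\le1$ and
$$\big|L_a(i\xi)-\mathbb Ee^{-i\xi\sqrt{|s|}}\big|\le Ce^{-a^2/2}\min(1,\xi).$$
Since $Y_p=-a^{3/2}\sqrt{|s|}$, part 1 follows for $\xi\ge0$. Conjugation gives it for $\xi<0$.

The density of $Y_p$ is bounded uniformly in large $p$. Esseen's smoothing inequality with cutoff $\epsilon^{-2/3}$ shows that, for any variable $S'$,
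$$\sup_{\xi\ne0}\frac{|\mathbb Ee^{i\xi S'}-\mathbb Ee^{i\xi Y_p}|}{|\xi|^{1/2}}\le\epsilon\quad\Longrightarrow\quad\sup_x|\mathbb P(S'\le x)-\mathbb P(Y_p\le x)|\le C\epsilon^{2/3}.\tag{C.4}$$
So $S$ is within $Ce^{-p/6}$ of $Y_p$. Moreover, $(Y_p^2-p^2)/p^{3/2}=Z$ unless $Z<-\sqrt p$. This proves part 2.

For part 3, the support of $\nu$ gives $\kappa_j\le(j-1)!\,20^{j-2}\kappa_2$ for $j\ge2$. If $\kappa_2\ge1$, the difference of two independent copies of $S$ thus has bounded kurtosis. By Paley–Zygmund, its absolute value exceeds $\sqrt{\kappa_2}$ with probability at least $c$. Comparison with $Y_p$ gives $\kappa_2\le Cp$, and comparison of quantiles then gives $|\kappa_1|\le Cp$.

All moments of $S$ and $Y_p$ are now bounded by powers of $p$. Their exponentially small Kolmogorov distance implies that each fixed moment differs by an exponentially small amount. Finally, in every $L^q$,
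$$Y_p=-p-\tfrac12\sqrt p\,Z+\tfrac18Z^2+O(p^{-1/2}).$$
This gives the stated expansions of $\kappa_1$, $\kappa_2$ and $\kappa_3$. □
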